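# Two Features Suffice: Exponentially Many Turning Points for L₁-Boost with Decision Stumps

Claude

*Autonomous unpublished manuscript*

## Abstract

L₁-Boost minimizes a convex loss over combinations of weak learners with bounded L₁ norm. Xi and Xiang proposed to compute its solution path by moving from one turning point to the next. We determine how many turning points there can be for the weak learners of their experiments, decision stumps. For the exponential and the binomial log likelihood loss, the worst case over $m$ unweighted examples is at most $m$ with one feature and $2^{\Theta(m)}$ with any fixed number $d\ge2$ of features. The bad data sets are separable, have no tied coordinates, and stay bad when the points are perturbed. The proof shows that a data set in the plane can make the path simulate a ReLU network. It follows that, already with two features, it is NP-hard to decide whether a given stump is active somewhere in a given range of the regularization parameter. It is also NP-hard to approximate the smallest number of active stumps in that range within any factor below $5/4$. All results concern the exact path.

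## 1 Introduction

Xi and Xiang [1] show that boosting with L₁ regularization, or L₁-Boost, approaches the maximum margin under the exponential loss as the regularization is relaxed. To reduce its cost they propose L₁-Boost.turn, which solves only for the points where the set of active learners changes. They value these points as solutions for a given budget of weak learners, and they locate the main cost in the nonlinear equation solver. We ask how far this approach can be improved. Even with a free solver, it needs exponential time in the setting of their first experiment, stumps on two features.

Exponentially long paths are known for other problems. Gärtner, Jaggi and Maria [2] constructed them for support vector machines. Mairal and Yu [3] proved that the Lasso with $p$ variables has $(3^p+1)/2$ segments in the worst case, and Sharma [4] uses their path to study the complexity of tuning the penalty. Zadeh [5] gave exponential examples for minimum cost flows, from which Disser and Skutella [6] derived NP-hardness results. All these constructions choose numerical data on many different scales. For the Lasso, Li and Singer [7] showed that a small random perturbation of the design matrix makes the path polynomially long.

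With stumps there are no numbers to choose. A data set in the plane enters the problem only through its labels and two orderings. With one feature and the square loss, the path is known to be monotone [8, 9]. We show that a second feature already produces $2^{\Omega(m)}$ different active sets, for a class of smooth losses that includes both losses of [1]. To our knowledge, no superpolynomial bound was previously known for stumps on a fixed number of features, even for the square loss.

The proof borrows two ideas. Iterated tent maps give small ReLU networks with many oscillations, as in Telgarsky [10]. An energy function with geometrically weakened layers can imitate a feedforward computation, as in Xie and Seung [11] and Fearnley et al. [12]. Our contribution is to realize such an energy with two orderings and unweighted examples. For networks of bounded degree and a fixed accuracy, this takes a constant number of examples per unit.

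Section 2 fixes notation. Section 3 states the bounds and derives the lower bound from a simulation lemma. Section 4 constructs the data set for that lemma, Section 5 proves hardness, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 L₁-Boost and Decision Stumps

We are given examples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$ for $i=1,\dots,m$. The class $\mathcal H$ contains the constant $1$. For each feature $k$ and each midpoint $\tau$ between adjacent values of that feature, it also contains the stump $\operatorname{sign}(x_k-\tau)$. Coefficients may have either sign. For $\mathbf A=(\alpha_h)_{h\in\mathcal H}$ put
$$H=\sum_h\alpha_hh,\qquad \mathcal L(\mathbf A)=\sum_{i=1}^m L(y_iH(\mathbf x_i)).$$
We call $y_iH(\mathbf x_i)$ the *score* of example $i$.

A loss $L$ is *admissible* if it is $C^3$ and bounded below, with $L''>0$ and $L'(0)<0$. The exponential loss $e^{-z}$, the log likelihood loss $\ln(1+e^{-z})$ and the square loss $(1-z)^2$ are admissible. Replacing $L(z)$ by $aL(bz)$ with $a,b>0$ only rescales the path. We therefore normalize so that $L'(0)=-1$ and $L''(0)=1/2$.

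We parametrize the path by a penalty $\lambda>0$:
$$\min_{\mathbf A}\ \mathcal L(\mathbf A)+2\lambda|\mathbf A|_1. \tag{1}$$
By strict convexity of $L$, all minimizers have the same scores, and hence the same norm $r(\lambda)$. They are exactly the minimizers of $\mathcal L$ subject to $|\mathbf A|_1\le r(\lambda)$, which is the form used in [1]. The function $r(\lambda)$ is strictly decreasing while it is positive.

Let $w=-L'$. Define the weight of an example and the edge of a learner by
$$w_i=w(y_iH(\mathbf x_i)),\qquad \gamma_h=\tfrac12\sum_i w_iy_ih(\mathbf x_i).$$
Then $\mathbf A$ solves (1) if and only if
$$|\gamma_h|\le\lambda\ \text{ for all }h,\qquad \gamma_h=\lambda\operatorname{sign}\alpha_h\ \text{ whenever }\alpha_h\ne0. \tag{2}$$
The second condition is the uniform learning property of [1].

A learner is *active* at $\lambda$ if its coefficient is nonzero in some minimizer. A *turning point* is a value of $\lambda$ at which the active set is not locally constant. Our lower bound also holds if, as in [1], only additions of learners are counted.

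## 3 Turning Point Analysis

**Theorem 1.** *(a) With one feature and any admissible loss, every $|\alpha_h|$ is monotone along the path, and there are at most $m$ turning points.*

*(b) With $d$ features and the exponential, log likelihood or square loss, there are at most $2^{O(dm)}$ turning points.*

*Proof.* Part (a) extends the fusion argument of [9]. Part (b) counts components of a semialgebraic set. See A.1. □

**Theorem 2.** *For every admissible loss and every $n$ there is a data set of $m=O(n)$ points in the plane, no two sharing a coordinate, with stumps $h_1^{\pm},\dots,h_n^{\pm}$ such that:*

1. *the minimizer of (1) is unique for every $\lambda\in[20,21]$;*
2. *for every $\mathbf s\in\{+,-\}^n$ there is a subinterval of $[20,21]$, of positive length, on which every $h_l^{s_l}$ is active and every $h_l^{-s_l}$ is inactive.*

*The implied constant depends only on the loss.*

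The proof needs a definition and two lemmas. We write $\|\cdot\|$ for the maximum norm and $z_+=\max(z,0)$.

**Definition 1.** A *network* consists of units arranged in layers $0,1,2,\dots$ and at least one wire. Layer $0$ has two units, $X$ and $C_0$. A wire leads from a unit to a unit in the next layer and carries a sign $\eta=\pm1$. Parallel wires are allowed, so the wires entering layer $l$ define an integer matrix $W_l$. The network has *degree* $\Delta$ if every unit has at most $\Delta$ incoming and at most $\Delta$ outgoing wires.

**Lemma 2.1.** *Fix an admissible loss. Given a network with $N$ units and degree $\Delta$, and $\delta\in(0,1)$, one can construct a data set of $m=O(N\Delta^2/\delta)$ points in the plane, no two sharing a coordinate, and a stump $h_j$ for each unit $j$. The construction takes time polynomial in $m$. For $\lambda=20+t$ with $t\in[0,1]$, the following hold.*

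*(a) The minimizer of (1) is unique.*

*(b) There are vectors $\mathbf z_l(t)$, indexed by the units of layer $l$ and continuous in $t$, with*
$$\|\mathbf z_0-(t,1)\|\le\delta,\qquad \|\mathbf z_l-(W_l\mathbf z_{l-1})_+\|\le\delta\|\mathbf z_{l-1}\|.$$

*(c) For a unit $j$ in layer $l\ge1$, the stump $h_j$ is active if $(W_l\mathbf z_{l-1})_j<-\delta\|\mathbf z_{l-1}\|$. It is inactive if $(W_l\mathbf z_{l-1})_j>\delta\|\mathbf z_{l-1}\|$.*

*(d) The number of active learners is $8N+4+2\,\#\{j:h_j\text{ is active}\}$.*

*Proof.* See Section 4. □

We call $(W_l\mathbf z_{l-1})_j$ the *input* of unit $j$, and we use the name of a unit for its coordinate in $\mathbf z_l$.

The *counter* is the following network. Each layer $l=1,\dots,n$ has five units $P_l,Q_l,P_l',Q_l',C_l$. Their inputs are, in this order,
$$a_l,\quad -a_l,\quad a_l-c_l,\quad -a_l-c_l,\quad c_l,$$
where
$$c_l=C_{l-1},\qquad a_1=4X-2C_0,\qquad a_{l+1}=4(P_l+Q_l-P_l'-Q_l')-2C_l.$$
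The counter has $5n+2$ units and degree $19$. Without errors, the ratio $\xi_l=a_l/c_l$ would follow the map $\xi\mapsto4\min(|\xi|,1)-2$. The next lemma shows that a constant accuracy preserves all of its sign sequences.

**Lemma 2.2.** *Suppose the $\mathbf z_l(t)$ satisfy Lemma 2.1(b) for the counter, with $\delta\le10^{-3}$. Then for all $t$ and all $l\le n+1$,*
$$c_l>0,\qquad \|\mathbf z_{l-1}\|\le3c_l,\qquad |\xi_l|\le2.1.$$
*Moreover, for each $\mathbf s\in\{+,-\}^n$ there is $t_{\mathbf s}\in[0,1]$ at which $s_l\xi_l\in[1/8,1]$ for all $l\le n$.*

*Proof.* Induction and nested intervals. See A.2. □

*Proof of Theorem 2.* Apply Lemma 2.1 to the counter with $\delta=10^{-3}$. Then $m=O(n)$, and the minimizer is unique on $[20,21]$. Let $h_l^+$ be the stump of $Q_l$ and $h_l^-$ the stump of $P_l$. At $t_{\mathbf s}$,
$$s_la_l\ge c_l/8>3\delta c_l\ge\delta\|\mathbf z_{l-1}\|.$$
By continuity, $s_la_l>\delta\|\mathbf z_{l-1}\|$ also holds near $t_{\mathbf s}$. Lemma 2.1(c) gives the claim. □

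**Corollary 2.1.** *Fix $d\ge2$ and one of the exponential, log likelihood and square losses. The largest number of turning points over data sets with $d$ features and at most $m$ examples is $2^{\Theta(m)}$.*

*Proof.* The $2^n$ intervals of Theorem 2 are disjoint. Between two consecutive ones, some stump passes from inactive to active as $r$ grows. This gives at least $2^n-1$ turning points. For $d>2$, add constant features. The upper bound is Theorem 1(b). □

Thus any correct implementation of L₁-Boost.turn that crosses this part of the path makes $2^{\Omega(m)}$ steps, although there are fewer than $2m$ learners.

These data sets are easy for ε-Boost. The first feature alone fits $H(\mathbf x_i)=y_i$ with $|\mathbf A|_1\le m$, so the maximum margin satisfies $\theta^*\ge1/m$. By [1, Theorem 2], ε-Adaboost with a suitable step size reaches a constant fraction of $\theta^*$ in $O(m^2\log m)$ rounds.

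The coordinates will be the integers $\pm1,\dots,\pm m/2$. Moving each by less than $1/2$ preserves both orderings, and hence the whole path. So perturbing the points does not have the effect that perturbing the design matrix has in [7].

## 4 Construction of the Data Set

We now prove Lemma 2.1. Let $K=\lceil\kappa\Delta^2/\delta\rceil$, where $\kappa\ge20$ is a sufficiently large constant depending only on the loss.

Each unit will own two adjacent intervals of one feature, and the stump between them will act as its rectifier. Other intervals, called separators, do two jobs. They isolate neighbouring units from each other. They also contribute a total weight of exactly $2\lambda$ to a unit on the other feature, which cancels the penalty there for every $\lambda$ in our range.

**Blocks.** Assign even layers to feature 1 and odd layers to feature 2. Add units without wires until each feature has exactly $N$ units.

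We describe only the positive examples. For each positive example $\mathbf x$, the data set also contains $-\mathbf x$ with label $-1$. On each feature, the absolute values of the coordinates of the positive examples are $1,\dots,m/2$, each used once. Going outward from $1$, these positions are divided into consecutive blocks
$$\text{center},\ s,\ u,\ v,\ s,\ u,\ v,\ \dots,\ s,\ u,\ v,\ s.$$
There is one pair of blocks $u_j,v_j$ for each unit $j$ of that feature, and there are $N+1$ separators $s$.

**Examples.** A positive example is specified by a block and a sign on each feature. We write it as a formal sum. For instance, $u_j-v_i$ has a positive coordinate in block $u_j$ and a negative coordinate whose absolute value lies in block $v_i$. If only one block is named, the other coordinate lies in the center block, with a sign chosen below.

1. For every unit $j$, take $K$ examples of each of the forms $u_j,\ -u_j,\ v_j,\ -v_j$.
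2. For every wire $i\to j$ with sign $\eta$, take $u_j-\eta v_i$ and $-u_j+\eta v_i$.
3. Take $20$ examples $-u_X$ and one example $u_{C_0}$.
4. For each feature and each $p\le N$, take $80$ examples $v-s$, where $s$ is the $p$th separator of that feature and $v$ is the $p$th $v$-block of the other feature. For the last separator $s$ of feature 2, take $40$ examples $u_X-s$. For the last separator $s$ of feature 1, take $40$ examples $-s$.

The total is $m=O(KN)$. Give examples of types 1–3 the *nominal weight* $1$, and those of type 4 the nominal weight $1/2$.

**Order inside a block.** We list each block from the outside inward. A separator is ordered arbitrarily. Every other block has an opening run, a middle part and a closing run:

| Block | Opening run | Closing run |
|---|---|---|
| $v_j$ | 40 examples of type 4 | the other 40 of type 4 |
| $u_j$ | 20 of type 1, sign $-$ | 20 of type 1, sign $+$ |
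| center | 20 of type 1, given sign $+$ | empty |

Order the middle part so that all partial sums of its signed nominal weights lie in $[-2,2]$. This is possible for each kind of block:

- In a $u$- or $v$-block, the remaining examples of types 1 and 2 form pairs of opposite sign.
- The additional examples in $u_X$ form triples $(+\frac12,+\frac12,-1)$, and $u_{C_0}$ has one additional example.
- In a center block, we give alternating signs to the remaining examples of each nominal weight.

This completes the data set. Let $h_j$ be the stump with positive threshold between blocks $u_j$ and $v_j$.

**The candidate solution.** We now give each block a real value, denoted by the same letter. Put
$$\rho(z)=L(z)+L(-z),\qquad \sigma(z)=\rho'(z)=w(-z)-w(z).$$
Let $(\mathbf u,\mathbf v)$ minimize the strictly convex function
$$E=K\sum_j\big(\rho(u_j)+\rho(v_j)\big)+\sum_{i\to j}\rho(u_j-\eta v_i)+20L(-u_X)-\lambda u_X+L(u_{C_0})$$
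subject to $u_j\le v_j$ for all $j$. The multipliers $\mu_j\ge0$ of these constraints satisfy
$$-\frac{\partial E}{\partial u_j}=\mu_j=\frac{\partial E}{\partial v_j},\qquad \mu_j(v_j-u_j)=0. \tag{3}$$

**Lemma 2.3.** *If $\kappa$ is large enough, the minimizer exists for all $t\in[0,1]$ and is continuous in $t$. Furthermore:*

*(i) All $|u_j|$ and $|v_j|$ are below $5/K$, and all $\mu_j\le1$. The added units have $u_j=v_j=0$.*

*(ii) If the positive examples of types 1–3 have the scores given by their formal sums, then $\sum|w_i-1|\le3$ over these examples.*

*(iii) The vectors $\mathbf z_l=(2K)^{l+1}(v_j)_{j\in\text{layer }l}$ satisfy Lemma 2.1(b). They also satisfy Lemma 2.1(c) with "$h_j$ is active" read as "$u_j<v_j$".*

*Proof.* Each layer is smaller than the previous one by a factor $O(\Delta/K)$, so it has little effect on that layer. See A.3. □

*Proof of Lemma 2.1.* Since $L$ is bounded below and $w(0)=1$, there is $T>0$ with $w(T)=\lambda/40$. As $\lambda\le21$, the number $T$ is bounded away from zero.

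Give the center blocks the value $0$. Give each separator the value that makes the formal sum of its examples equal to $T$. By Lemma 2.3(i), for large $\kappa$ every separator has a strictly smaller value than its neighbouring blocks, and all weights are positive.

For either feature, let $\varphi(p)$ be the value of the block containing position $p$. For $p\ge2$, give both stumps with thresholds $\pm(p-\frac12)$ the coefficient $\frac12(\varphi(p)-\varphi(p-1))$. Give the stump at $0$ and the constant learner the coefficient $0$. This feature then contributes $\operatorname{sign}(x)\varphi(|x|)$ to $H$. Hence each positive example and its mirror image have the score given by the formal sum.

*Optimality.* By symmetry, the constant learner has edge $0$. On feature $k$, the stumps at $\pm(p-\frac12)$ both have edge
$$S_p=\sum_{i\text{ positive},\ |x_{ik}|\ge p}\operatorname{sign}(x_{ik})\,w_i,$$
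and the stump at $0$ has edge $S_1$. So $S$ is the running sum of signed weights as we scan inward.

Every example of type 4 has weight $\lambda/40$. The signed weight of a whole block is therefore:

- $-\lambda$ for the last separator, and $-2\lambda$ for every other separator;
- $2\lambda-\partial E/\partial v_j=2\lambda-\mu_j$ for block $v_j$;
- $-\partial E/\partial u_j=\mu_j$ for block $u_j$.

It follows that $S=-\lambda$ at the inner boundary of each separator, $S=\lambda-\mu_j$ at the inner boundary of $v_j$, and $S=\lambda$ at the inner boundary of $u_j$. The corresponding coefficients are negative, $\frac12(v_j-u_j)$, and positive. By (3) and $0\le\mu_j\le1$, condition (2) holds at all boundaries between blocks.

We claim that $|S|<\lambda$ at every other position. Inside a separator, $S$ decreases strictly from $\lambda$ or $0$ to $-\lambda$.

For the other blocks, first consider the end of the opening run. In a $v$-block, $S$ is then exactly $0$. Computed with nominal weights, it is $\lambda-\mu_j-20$ in block $u_j$ and $20-\lambda$ in the center. Both numbers lie in $[-1,1]$.

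The middle part changes the nominal sum by at most $2$. Passing to actual weights changes it by at most $3$ for types 1–3, by Lemma 2.3(ii). A middle part has at most $40$ examples of type 4, and these change it by at most $t\le1$. Thus $|S|\le7$ from the end of the opening run to the end of the middle part.

Along the opening and closing runs, $S$ moves strictly monotonically between a boundary value and $[-7,7]$. This proves the claim, so the candidate solves (1).

*Uniqueness.* All minimizers have the same edges. By the claim, they use only stumps at boundaries between blocks. The difference of two minimizers is therefore a function $f(x_1)+g(x_2)$ that vanishes on the data. Here $f$ and $g$ are constant on each signed block and on the whole central interval of their feature.

Join two of these intervals when a data point lies in both. Type 1 joins each $\pm u_j$ and $\pm v_j$ to the center of the other feature. Any wire connects the two resulting components, and type 4 attaches the separators. The graph is connected, so $f$ and $g$ are constant. All their jumps vanish, which proves (a).

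The coefficient of $h_j$ is $\frac12(v_j-u_j)$, so (b) and (c) follow from Lemma 2.3(iii). Finally, each feature has $2N+1$ boundaries adjacent to separators, and every boundary carries two stumps. This gives (d). □

## 5 Hardness of the Budget Problem

Corollary 2.1 leaves open that some algorithm could skip most turning points and go directly to a solution that meets a given budget. We show that this cannot be done in polynomial time unless P = NP.

**Theorem 3.** *Fix an admissible loss. For data sets in the plane with no tied coordinates, and with a unique minimizer for every $\lambda\in[20,21]$, the following problems are NP-hard:*

*(a) deciding whether a given stump is active for some $\lambda\in[20,21]$;*

*(b) approximating the minimum number of active learners over $\lambda\in[20,21]$ within any fixed factor smaller than $5/4$.*

*Proof.* Take a 3-CNF formula with $n$ variables and $q$ clauses, and let $\delta=10^{-4}/(n+q)$. Extend the counter as follows.

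- Copy each $P_l$ and $Q_l$ forward to layer $n$ through a chain of units joined by single positive wires. In layer $n$, they represent variable $l$ and its negation.
- In layer $n+1$, put a unit $C_{n+1}$ with input $C_n$. For each clause, put a unit $D$ whose input is $C_n$ minus $16$ times the sum of the units representing its literals.

Let $Y=2\sum D-C_{n+1}$. Layer $n+2$ will consist of units with input $Y$ or $-Y$. Apply Lemma 2.1 to the resulting network.

We first check that Lemma 2.2 still holds. The new units enter its proof only through the bound $\|\mathbf z_{l-1}\|\le3c_l$, which we verify in the same induction. While this bound holds, $c_l$ changes by a factor in $[1-3\delta,1+3\delta]$ per layer, so it stays in $[0.99,1.01]$. Each layer then makes an error of at most $4\delta$. Hence a copy of $P_l$ or $Q_l$ is within $4n\delta\le4\cdot10^{-4}$ of $(a_l)_+$ or $(-a_l)_+$. Its absolute value is below $2.2$, so the bound holds in the next layer too.

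Every clause unit has input at most $1.03$ and output at least $-4\delta$. In particular, $\|\mathbf z_{n+1}\|\le2$.

Suppose the formula is unsatisfiable. For any $t$, set variable $l$ to true when $a_l\ge0$. Some clause is false. Its literal units are at most $4\cdot10^{-4}$, so its input is at least $0.97$. Therefore, for every $t$,
$$Y\ge1.94-8q\delta-1.02>\tfrac12.$$

Suppose instead that $\mathbf s$ satisfies the formula. At $t_{\mathbf s}$, the unit of every true literal is at least $0.99/8-4\cdot10^{-4}>0.12$. Every clause unit then has negative input, and so
$$Y\le8q\delta-0.98<-\tfrac12.$$

For (a), let layer $n+2$ be one unit with input $Y$. By Lemma 2.1(c), its stump is active for some $t$ exactly when the formula is satisfiable.

For (b), let layer $n+2$ consist of $R$ units with input $-Y$. Let $N_0$ be the number of other units, so $N=N_0+R$. By Lemma 2.1(d), an unsatisfiable formula gives at least $10R$ active learners for every $t$. A satisfiable formula gives at most $8R+10N_0+4$ for some $t$. Taking $R$ to be a large constant multiple of $N_0$ brings the ratio as close to $5/4$ as desired.

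In both cases $N$, $\Delta$ and $1/\delta$ are polynomial in $n+q$, so the reduction takes polynomial time. □

## 6 Conclusion

We have obtained three results on L₁-Boost with stumps under the two losses of [1]. First, the worst-case number of turning points jumps from at most $m$ to $2^{\Theta(m)}$ when a second feature is added. Second, a data set in the plane can make the path simulate a given ReLU network, with a prescribed relative error per layer. Third, finding the sparsest exact solution in a given range of penalties is NP-hard, even up to a factor below $5/4$.

The constant in $m=O(n)$ is large, and the stumps of the deep layers have exponentially small coefficients. Our bounds therefore do not apply to algorithms that only approximate the loss along the path. Questions left open are: 1) the base of the exponential; 2) the expected number of turning points for random data, such as the Gaussian classes of [1].

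## A Appendix: Proof

### A.1 Theorem 1

*Proof.* (a) Let the feature take $m'\le m$ values, and let $f_p$ be the value of $H$ at the $p$th of them. Let $g_p$ be the sum of $y_iw(y_if_p)$ over the examples with that value. As a function of $f_p$, it has a negative derivative.

Extend to all integers by $f_{p+m'}=-f_p$ and $g_{p+m'}=-g_p$. The coefficients and edges are then
$$\alpha_p=\tfrac12(f_p-f_{p-1}),\qquad \gamma_p=\tfrac12\sum_{k=p}^{p+m'-1}g_k,$$
where $p=1$ is the constant learner. Both change sign under $p\mapsto p+m'$, and $\gamma_p-\gamma_{p+1}=g_p$. The scores determine the coefficients, so the minimizer is unique and hence continuous in $\lambda$.

If the minimizer is zero at $\lambda$, it is zero for all larger penalties. Otherwise, the active indices cut the integers into runs $[i,j)$ on which $f$ is constant. With $s_i=\operatorname{sign}\alpha_i$, condition (2) gives
$$\sum_{i\le k<j}g_k=\lambda(s_i-s_j).$$

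For $\lambda'$ slightly above $\lambda$, move the value of each run so that this equation holds with $\lambda'$. Local maxima move down, local minima move up, and the other runs stay fixed. The signs $s_i$ are preserved and no $|\alpha_p|$ increases. We check that (2) holds at the new point.

The quantity $\gamma_i-\lambda's_i$ is the same for all active $i$. It changes sign under $i\mapsto i+m'$, so it is zero. For $p$ inside a local maximum,
$$\lambda'-\gamma_p=\sum_{i\le k<p}g_k,\qquad \lambda'+\gamma_p=\sum_{p\le k<j}g_k.$$
Both sums were nonnegative and have increased. Local minima are symmetric. Inside any other run, $\gamma_p$ changes by $\pm(\lambda'-\lambda)$. So (2) holds.

Each $|\alpha_p|$ is thus continuous and does not increase immediately to the right of any $\lambda$. It is therefore nonincreasing, and each learner changes status at most once.

(b) We use the losses without normalization. For the exponential and log likelihood losses, introduce positive variables $Z_h=e^{\alpha_h}$. Using prefix products along each feature, all the numbers $e^{y_iH(\mathbf x_i)}$ can be computed from the $Z_h$ by $O(dm)$ multiplications and divisions. Give each intermediate result a variable and a quadratic equation.

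The weights are determined by $w_ie^{y_iH(\mathbf x_i)}=1$ or by $w_i(1+e^{y_iH(\mathbf x_i)})=1$, which are also quadratic. Condition (2) depends only on the signs of $Z_h-1$ and $\gamma_h\pm\lambda$. So the solutions with $\alpha_h\ne0$ form a union of sign conditions on $O(dm)$ polynomials of degree at most two in $O(dm)$ variables. For the square loss the same holds directly in the variables $(\mathbf A,\lambda)$.

By [13], the sign conditions on $s$ polynomials of degree at most $D$ in $k$ variables have at most $5^sD(2D-1)^{k-1}$ connected components in total. Projecting to $\lambda$, each learner is active on a union of $2^{O(dm)}$ intervals and points. Every turning point is an endpoint of one of these, and there are at most $dm$ learners. □

### A.2 Lemma 2.2

*Proof.* For $l=1$, the three bounds follow from $\|\mathbf z_0-(t,1)\|\le\delta$, which also gives $|\xi_1-(4t-2)|\le0.1$.

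Assume the bounds for $l$. Every unit of layer $l$ then has error at most $3\delta c_l$, so
$$|c_{l+1}-c_l|\le3\delta c_l,\qquad \big|P_l+Q_l-P_l'-Q_l'-c_l\min(|\xi_l|,1)\big|\le12\delta c_l.$$
Consequently
$$\big|\xi_{l+1}-\big(4\min(|\xi_l|,1)-2\big)\big|\le\frac{60\delta}{1-3\delta}<0.1. \tag{4}$$
Also $\|\mathbf z_l\|\le(2.1+3\delta)c_l\le3c_{l+1}$. This proves the bounds for $l+1$.

Now fix $\mathbf s$. The range of $\xi_1$ on $[0,1]$ contains $[-1,1]$. Suppose the range of $\xi_l$ on some closed interval contains $[-1,1]$. By continuity, $s_l\xi_l$ maps a closed subinterval onto $[1/8,1]$. By (4), on this subinterval $\xi_{l+1}$ takes a value at most $-1.4$ and a value at least $1.9$. Its range there again contains $[-1,1]$. After $n$ steps, any point of the last subinterval serves as $t_{\mathbf s}$. □

### A.3 Lemma 2.3

*Proof.* Implied constants depend only on the loss.

*Existence and size.* Let $M$ be the largest of all $|u_j|$ and $|v_j|$. In $E$, keep one term $K\rho(\pm M)$ and bound every other term below by its tangent at zero. This gives
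$$E-E(\mathbf 0)\ge K\big(\rho(M)-\rho(0)\big)-tu_X-u_{C_0}\ge K\big(\rho(M)-\rho(0)\big)-2M.$$
The ratio $(\rho(M)-\rho(0))/M$ is increasing. It is asymptotic to $M/2$ at zero, because $\rho''(0)=1$. For large $K$, the right side is therefore positive whenever $M\ge5/K$. So the minimizer exists and has $M<5/K$. It is unique, and hence continuous in $t$.

All arguments of $\sigma$ below are at most $10/K$ in absolute value. In this range $\sigma(z)=z(1+O(1/K))$, and in particular $|z|/2\le|\sigma(z)|\le2|z|$.

*The equations of a unit.* Put
$$e_X=\lambda-20w(-u_X)=t+O(1/K),\qquad e_{C_0}=w(u_{C_0})=1+O(1/K),$$
and $e_j=0$ for all other units. Define
$$I_j=e_j+\sum_{i\to j}\sigma(\eta v_i-u_j),\qquad J_j=\sum_{j\to k}\eta\,\sigma(u_k-\eta v_j).$$
Then (3) reads
$$K\sigma(u_j)=I_j-\mu_j,\qquad K\sigma(v_j)=J_j+\mu_j. \tag{5}$$
If $\mu_j>0$, then $u_j=v_j$. If $\mu_j=0$, then $u_j\le v_j$ forces $I_j\le J_j$. Hence
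$$\mu_j=\tfrac12(I_j-J_j)_+,\qquad u_j<v_j\iff I_j<J_j. \tag{6}$$
Since $I_j-J_j=e_j+O(\Delta/K)$, we have $\mu_j\le1$. The added units have $I_j=J_j=0$, so $u_j=v_j=0$ for them. This proves (i).

*Total deviation of the weights.* Let $G=K\sum_j(|\sigma(u_j)|+|\sigma(v_j)|)$. Then
$$\sum_{i\to j}|\sigma(u_j-\eta v_i)|\le2\Delta\sum_j(|u_j|+|v_j|)\le4\Delta G/K.$$
By (5) and (6), $K|\sigma(u_j)|+K|\sigma(v_j)|\le|I_j|+|J_j|$. Summing over $j$ gives $G\le2+O(1/K)+8\Delta G/K$, so $G\le2+O(\Delta/K)$.

Since $w$ is decreasing, $|w(z)-1|+|w(-z)-1|=|\sigma(z)|$. Types 1, 2 and 3 therefore contribute $G$, at most $4\Delta G/K$, and $O(1/K)$ to the sum in (ii). The total is at most $3$ for large $\kappa$.

*Simulation.* Fix $l\ge1$. Let $\mathbf v_{l-1}$ be the vector of $v$-values in layer $l-1$, and let $V=\|\mathbf v_{l-1}\|$. Let $M_l$ be the largest $|u_j|$ or $|v_j|$ in layers $l$ and beyond. For units in those layers,
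$$|I_j|\le2\Delta(V+2M_l),\qquad |J_j|\le4\Delta M_l.$$
By (5) and (6), both $K\sigma(u_j)$ and $K\sigma(v_j)$ lie between $I_j$ and $J_j$. So $KM_l/2\le2\Delta(V+2M_l)$. As $K\ge16\Delta$, this gives $M_l\le8\Delta V/K$.

For $j$ in layer $l$, it follows that
$$J_j=O(\Delta^2V/K),\qquad I_j-J_j=(W_l\mathbf v_{l-1})_j+O(\Delta^2V/K). \tag{7}$$
Equations (5) and (6) give $2K\sigma(v_j)=2J_j+(I_j-J_j)_+$. Also $2K\sigma(v_j)=2Kv_j+O(|v_j|)$. Therefore
$$2Kv_j=\big((W_l\mathbf v_{l-1})_j\big)_++O(\Delta^2V/K). \tag{8}$$
In layer $0$, the same identities give $2K\mathbf v_0=(t,1)+O(\Delta/K)$.

Multiply (7) and (8) by $(2K)^l$, and take $\kappa$ larger than the implied constants. Then (8) gives Lemma 2.1(b), and (7) together with (6) gives the stated form of Lemma 2.1(c). □

## B Reference

1. Y. Xi and Z. Xiang. New results on boosting with L₁ regularization. COS511 term project.
2. B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 2012. arXiv:0903.4817.
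3. J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012. arXiv:1205.0079.
4. D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
5. N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5, 1973.
6. Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015.
7. Y. Li and Y. Singer. The well-tempered Lasso. *ICML*, 2018.
8. T. Hastie, J. Taylor, R. Tibshirani and G. Walther. Forward stagewise regression and the monotone lasso. *Electronic Journal of Statistics* 1, 2007.
9. J. Friedman, T. Hastie, H. Höfling and R. Tibshirani. Pathwise coordinate optimization. *Annals of Applied Statistics* 1, 2007.
10. M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.
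11. X. Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation* 15, 2003.
12. J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
13. S. Basu, R. Pollack and M.-F. Roy. On the Betti numbers of sign conditions. *Proceedings of the American Mathematical Society* 133, 2005.
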